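# A short proof of the separation theorem for two-step MIR inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Günlük and Goycoolea showed how to find a most violated two-step MIR inequality for a single constraint when the parameter $\alpha$ satisfies $\lceil \hat b/\alpha\rceil\le k$, where $\hat b$ is the fractional part of the right-hand side. The running time is polynomial in $k$ and the size of the data. We derive this theorem from one elementary identity, which writes each cut coefficient in a form where $\alpha$ occurs inside no floor or ceiling. The identity replaces the continuity lemma, the limit computations and the case analysis of the original proof.

**Keywords:** integer programming, mixed integer rounding, separation

## 1 Introduction

Many cutting planes for mixed-integer programs are valid inequalities for a one-row relaxation

$$W=\Big\{v\in R^{|J|},\ x\in Z^{|I|}\ :\ \sum_{j\in J}c_jv_j+\sum_{i\in I}a_ix_i=b,\quad v,x\ge 0\Big\}.$$

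For a real number $y$, write $\hat y=y-\lfloor y\rfloor$ and $y^+=\max\{y,0\}$. We assume throughout that $\hat b>0$ and $I\neq\emptyset$. The standard example of such a cut is the mixed integer rounding (MIR) inequality [5],

$$\sum_{j\in J}c_j^+v_j+\sum_{i\in I}\big(\hat b\lfloor a_i\rfloor+\min\{\hat b,\hat a_i\}\big)x_i\ \ge\ \hat b\lceil b\rceil. \tag{1}$$

Dash and Günlük [3] introduced a family of related cuts with a parameter $\alpha$. Take an integer $d\ge2$ and $\alpha\in[\hat b/d,\ \hat b/(d-1)]$. Put $\rho=\hat b-(d-1)\alpha$, so that $0\le\rho\le\alpha$, and consider

$$\sum_{j\in J}c_j^+v_j+\sum_{i\in I}\big(d\rho\lfloor a_i\rfloor+\varphi_{d,\alpha}(\hat a_i)\big)x_i\ \ge\ d\rho\lceil b\rceil, \tag{2}$$

where

$$\varphi_{d,\alpha}(s)=\min\big\{d\rho,\ \ \lfloor s/\alpha\rfloor\rho+s-\lfloor s/\alpha\rfloor\alpha,\ \ \lceil s/\alpha\rceil\rho\big\}. \tag{3}$$

They proved that (2) is valid for $W$ when $1/\alpha\ge d=\lceil\hat b/\alpha\rceil>\hat b/\alpha$, that is, when $\alpha$ lies in the interval

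$$\mathcal I^d=\big\{\alpha\ :\ \hat b/d<\alpha<\hat b/(d-1),\ \ \alpha\le 1/d\big\}.$$

In that case (2) is called the *two-step MIR inequality with parameter $\alpha$*. The intervals $\mathcal I^d$ are pairwise disjoint, and each has positive length because $0<\hat b<1$.

The main theorem of Dash, Günlük and Goycoolea [4, Lemma 7] says that, for a point satisfying (1), a most violated two-step MIR inequality with $\alpha\in\mathcal I^2\cup\dots\cup\mathcal I^k$ can be found in polynomial time by testing $O(k|I|)$ parameters. Most of the work in their proof is caused by the terms $\lfloor s/\alpha\rfloor$ and $\lceil s/\alpha\rceil$, which jump as $\alpha$ varies. They compute one-sided limits to show that the coefficients are nevertheless continuous (their Lemma 5). They then locate a maximizer by splitting the variables into three classes and building a linear minorant of the violation (their Lemma 6). Further limits deal with the open ends of $\mathcal I^d$ (their Lemma 4 and the discussion after their Lemma 6). A later version of that paper is [2]. Our comparison is with the text of [4] only, and we know of no proof by other authors.

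In this note we remove the floor and the ceiling from (3). The violation is then visibly a piecewise linear function of $\alpha$ on a closed interval, with known breakpoints, and none of those three steps is needed. The proof uses no result from the literature. It also applies to points with coordinates of either sign.

Several ingredients come from earlier work. The plan of fixing $d$ and testing quotients $\hat a_i/t$ is from [4], as is the behavior of the cut at the two ends of the range of $\alpha$, which is obtained there in the limit. The staircase shape of (3) as a function of $s$ appears in [3] and [4, Example 1], and expanding a piecewise linear function in positive parts is a standard device. In a study of sample complexity, Cheng and Basu [1, Proposition 3.1] showed that the coefficients of a closely related family of two-slope cuts are piecewise affine in the slopes.

Section 1.1 gives the identity. In Section 2 we prove the theorem and then recover the candidate list of [4].

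### 1.1 Rewriting the two-step MIR coefficients

We defined (2) on a closed interval so that the two ends can simply be substituted.

- At $\alpha=\hat b/d$ we have $\rho=\alpha$ and $d\rho=\hat b$, so $\varphi_{d,\alpha}(s)=\min\{\hat b,s\}$. Thus (2) is the MIR inequality (1).
- At $\alpha=\hat b/(d-1)$ we have $\rho=0$, so $\varphi_{d,\alpha}(s)=0$. Thus (2) is the trivial inequality $\sum_{j\in J}c_j^+v_j\ge0$.

The following example shows how a coefficient moves between these two values.

**Example 1** *Take $\hat b=0.6$ and $d=3$, so that $\alpha$ ranges over $[0.2,0.3]$. Then*

$$\varphi_{3,\alpha}(0.25)=0.6-2\alpha+(0.25-\alpha)^+,\qquad \varphi_{3,\alpha}(0.35)=0.95-3\alpha-(\alpha-0.25)^+ .$$

*The first coefficient bends at $\alpha=s$, and the second at $\alpha=\hat b-s$.*

Every coefficient has an expression of this kind.

**Lemma 2** *For every integer $d\ge2$, every $\alpha\in[\hat b/d,\ \hat b/(d-1)]$ and every $s\ge0$,*

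$$\varphi_{d,\alpha}(s)=\sum_{t=0}^{d-1}(s-t\alpha)^+\ -\ \sum_{t=0}^{d-1}(s-\hat b+t\alpha)^+. \tag{4}$$

**Proof.** Write $s=q\alpha+r$ with $q=\lfloor s/\alpha\rfloor$ and $0\le r<\alpha$. The smaller of the last two entries in (3) is $q\rho+\min\{r,\rho\}$; if $r=0$, both entries equal $q\rho$. Since $0\le\rho\le\alpha$, the difference $(s-t\alpha)^+-(s-t\alpha-\rho)^+$ equals $\rho$ for $t<q$, equals $\min\{r,\rho\}$ for $t=q$, and vanishes for $t>q$. Hence

$$\sum_{t=0}^{d-1}\big[(s-t\alpha)^+-(s-t\alpha-\rho)^+\big]=\min\big\{d\rho,\ q\rho+\min\{r,\rho\}\big\}=\varphi_{d,\alpha}(s).$$

As $t\alpha+\rho=\hat b-(d-1-t)\alpha$, listing the subtracted terms in reverse order gives (4). ∎

## 2 Finding a most violated two-step MIR inequality

Fix a point $(\bar v,\bar x)\in R^{|J|+|I|}$ and an integer $k\ge2$, and let $\mathcal A_k=\mathcal I^2\cup\dots\cup\mathcal I^k$. Let $\Delta_d(\alpha)$ be the violation of (2) at this point, that is, the right-hand side minus the left-hand side. Among the inequalities with $\alpha\in\mathcal A_k$, we call one *most violated* if its violation is positive and no other has a larger violation. Comparisons and rounding are counted as arithmetic operations.

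**Theorem 3** *By testing at most $(2|I|+3)(k-1)$ inequalities, one can find a most violated two-step MIR inequality with $\alpha\in\mathcal A_k$, or conclude that there is none. This takes $O(|J|+k|I|^2)$ arithmetic operations, and for rational data the time is polynomial in $k$ and the size of the data. If $(\bar v,\bar x)$ satisfies the MIR inequality and $\bar v\ge0$, then a most violated inequality exists whenever some inequality with $\alpha\in\mathcal A_k$ is violated.*

**Proof.** Let

$$L=\big\{\hat a_i/t,\ \ (\hat b-\hat a_i)/t\ :\ i\in I,\ \ t=1,\dots,k-1\big\}.$$

For $d=2,\dots,k$, let $B^d$ consist of $L\cap\mathcal I^d$ together with the two endpoints and the midpoint of $\mathcal I^d$.

For $s=\hat a_i$, each term of (4) can change slope in $\alpha$ only at a point of $L$. Also, $\rho$ is affine in $\alpha$. So $\Delta_d$ is affine on the closed interval between any two consecutive points of $B^d$. The supremum of the violation over $\mathcal A_k$ is therefore

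$$M=\max\{\Delta_d(\alpha)\ :\ 2\le d\le k,\ \ \alpha\in B^d\}.$$

If $M$ is attained at some $\alpha\in\mathcal I^d\setminus B^d$, then it is attained at both neighbors of $\alpha$ in $B^d$. At least one of these lies in $\mathcal I^d$, because $B^d$ contains the midpoint. Thus a most violated inequality exists exactly when $M>0$ and $\Delta_d(\alpha)=M$ for some $d\le k$ and some $\alpha\in B^d\cap\mathcal I^d$. Any such $\alpha$ gives one.

A point of $B^d\setminus\mathcal I^d$ is either $\hat b/d$ or $\hat b/(d-1)$, where (2) is the MIR inequality or the trivial inequality. If $(\bar v,\bar x)$ satisfies both, a positive $M$ cannot be attained at such a point. This proves the last assertion.

Finally, the intervals $\mathcal I^d$ are disjoint, so the lists $B^d$ have at most $(2|I|+3)(k-1)$ entries in all. A positive $\alpha\in L$ is placed in its list, or discarded, by computing $d=\lceil\hat b/\alpha\rceil$. Once $\sum_j c_j^+\bar v_j$ is known, each violation is evaluated from (2) and (3) in $O(|I|)$ operations. For rational data, all numbers involved have size polynomial in $\log k$ and the size of the data. ∎

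Theorem 3 contains [4, Lemma 7]. The condition $\bar v\ge0$ is used tacitly in [4], and the existence assertion fails without it. For the row $v+x=1/2$, the point $(\bar v,\bar x)=(-1,3)$ satisfies (1), but $\Delta_2(\alpha)=4\alpha-1$ is positive and has no maximum on $\mathcal I^2=(1/4,1/2)$.

For nonnegative points, the signs in (4) also give the shorter candidate list of [4]. This refinement is not needed for Theorem 3.

**Corollary 4** *Suppose that $(\bar v,\bar x)\ge0$ satisfies the MIR inequality and violates some two-step MIR inequality with $\alpha\in\mathcal I^d$. Then $\Delta_d$ attains its maximum over $\mathcal I^d$ at $1/d$, or at $\hat a_i/t$ for some $i$ with $\bar x_i>0$ and $t=\lfloor d\hat a_i/\hat b\rfloor\ge1$.*

**Proof.** The terms $(\hat a_i-\hat b+t\alpha)^+$ are convex in $\alpha$ and enter $\Delta_d$ with weights $\bar x_i\ge0$. Cut the closure of $\mathcal I^d$ at the points $\hat a_i/t$ with $\bar x_i>0$ and $1\le t\le d-1$. Then $\Delta_d$ is convex on each piece, so its maximum is attained at a cut point or an endpoint. The maximum is positive, which excludes $\hat b/d$ and $\hat b/(d-1)$. This leaves $1/d$ and the cut points in $\mathcal I^d$.

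Such a cut point satisfies $(d-1)\hat a_i/\hat b<t<d\hat a_i/\hat b$. Since $t\le d-1$, we get $\hat a_i<\hat b$. Hence $t<d\hat a_i/\hat b<t+1$. ∎

The report [4] prints $t=\lceil d\hat a_i/\hat b\rceil$ at this step. That value gives $\hat a_i/t\le\hat b/d$, which is outside $\mathcal I^d$, so the ceiling there should be read as a floor.

As in [4], the running time in Theorem 3 is polynomial in $k$, not in $\log k$. We make no claim about separation over the union of all the intervals $\mathcal I^d$.
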